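# A Short Proof of Uniform Convergence for the Canonical Distortion Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Baxter and Bartlett's sample-complexity theorem for learning the Canonical Distortion Measure (CDM), using only Hoeffding's lemma and the inequalities of Jensen and Markov. When points are swapped between two samples, the difference of the two averages over pairs is exactly linear in the signs that record the swaps, so dependent pairs need never be regrouped into independent ones. The theorem as printed is false: its covering number and its dependence on the range both need correcting, as we show by example. The corrected theorem is proved for all ranges, with one logarithmic term fewer.

## 1 INTRODUCTION

Let $P$ be a distribution on an input space $X$, let $Q$ be a distribution on an environment $\mathcal F$ of real functions on $X$, and put $\sigma(y,y'):=(y-y')^2$. The CDM of Baxter [2] is the mean discrepancy

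$$\rho(x,x'):=\mathbf E_{f\sim Q}\,\sigma(f(x),f(x')). \tag{1}$$

Baxter and Bartlett [3, Theorem 2] bound the numbers of functions and inputs needed to learn $\rho$ with a class $\mathcal G$. The number of functions does not depend on $\mathcal G$. The main obstacle is that the empirical error averages over all pairs of inputs, and these pairs are dependent. In [3] they are partitioned into perfect matchings, a uniform convergence theorem from [8] is applied to each matching, and a union bound is taken.

The simplest later treatment of such averages known to us is that of Clémençon, Lugosi and Vayatis [6], used for metric learning in [5]. It reduces to independent pairs by Hoeffding's average over permutations [7], then applies symmetrisation, the bounded differences inequality and an estimate of a Rademacher average. Closest to the present argument are Agarwal et al. [1] and Maurer and Pontil [9], who swap individual points. They handle the result as a nonlinear function of the swaps, by bounded differences and by Gaussian comparison respectively.

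Our observation is that for pairs this function is linear. The classical argument for ordinary averages, by a second sample, random swaps and a finite cover [11, 10], therefore applies directly. Linearity is proved in Section 2. Section 3 states the corrections to the theorem, proves it, and compares constants with [3]. Section 4 gives counterexamples to the printed statement.

## 2 SWAPPING POINTS IN AN AVERAGE OVER PAIRS

For $n\ge2$ write $\langle a_{ij}\rangle:=\frac{2}{n(n-1)}\sum_{1\le i<j\le n}a_{ij}$. Given points $x_i^+,x_i^-\in X$ for $i=1,\dots,n$, a sign vector $s\in\{\pm1\}^n$ selects the sample $\mathbf x^s:=(x_1^{s_1},\dots,x_n^{s_n})$ and leaves the sample $\mathbf x^{-s}$.

**Lemma 1.** *For any $\ell\colon X\times X\to[0,R]$ there are numbers $c_i$ with $\sum_i c_i^2\le 2R^2/n$ such that, for all $s$,*

$$D(s):=\left\langle \ell(x_i^{s_i},x_j^{s_j})-\ell(x_i^{-s_i},x_j^{-s_j})\right\rangle=\sum_{i=1}^n c_is_i .$$

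*Proof.* Every function of two signs is a linear combination of $1,s_i,s_j,s_is_j$. Each term of $D$ is odd under $s\mapsto-s$, so only $s_i$ and $s_j$ occur. Hence $D$ is linear.

Flipping $s_i$ changes a fraction $2/n$ of the terms, each by at most $2R$, so $|c_i|\le2R/n$. Also $\sum_i|c_i|=\max_sD(s)\le R$. Multiply these two bounds. $\square$

**Remark.** The same cancellation separates main effects from two-factor interactions in the fold-over designs of Box and Wilson [4]. We have not seen it used to prove uniform convergence.

## 3 GENERALISATION OF A LEARNT CDM

### 3.1 THE SAMPLES AND THE PRINTED BOUND

Draw $\mathbf f=(f_1,\dots,f_m)$ from $Q^m$ and, independently, $\mathbf x=(x_1,\dots,x_n)$ from $P^n$. The learner's substitute for $\rho$ is

$$\hat\rho(x,x'):=\frac1m\sum_{k=1}^m\sigma(f_k(x),f_k(x')). \tag{2}$$

The true and empirical errors of a function $g\in\mathcal G$ on $X\times X$ are

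$$\mathrm{er}_P(g):=\mathbf E_{P^2}(g-\rho)^2,\qquad \hat{\mathrm{er}}_{\mathbf x,\mathbf f}(g):=\left\langle (g-\hat\rho)^2(x_i,x_j)\right\rangle . \tag{3}$$

For $\varepsilon>0$ and $0<\delta\le1$, the desired conclusion is

$$\Pr\Big\{\sup_{g\in\mathcal G}\big|\hat{\mathrm{er}}_{\mathbf x,\mathbf f}(g)-\mathrm{er}_P(g)\big|>\varepsilon\Big\}<\delta. \tag{4}$$

As in [3], the functions and suprema involved are assumed measurable.

In [3] the members of $\mathcal F$ take values in $[-\sqrt{B/2},\sqrt{B/2}]$ and those of $\mathcal G$ in $[0,\sqrt B]$. We call these the *printed ranges*. It is claimed there that (4) follows from

$$m\ge\frac{32B^4}{\varepsilon^2}\log\frac4\delta \tag{5}$$

and

$$n\ge\frac{512B^2}{\varepsilon^2}\Big(\log N+\log\frac{512B^2}{\varepsilon^2}+\log\frac8\delta\Big). \tag{6}$$

Here $N$ is the $L_1(P^2)$ covering number of $\mathcal G$, at radius $\varepsilon$ in the statement and $\varepsilon/(48B^2)$ in the proof.

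Section 4 shows that this claim needs two corrections.

1. Covers in $L_1(P^2)$ do not suffice, and neither does radius $\varepsilon$. We use the standard uniform covering number $\mathcal N(\alpha,\mathcal G)$: the supremum, over finitely supported distributions $\mu$ on $X\times X$, of the least size of an $\alpha$-cover of $\mathcal G$ in $L_1(\mu)$.
2. The powers of $B$ cannot be right for all $B$. We work with a common bound $M$ on $\sigma(f(x),f(x'))$ and $g(x,x')$. The printed ranges are included, for every $B$, by taking $M=\max(2B,\sqrt B)$.

### 3.2 THE UNIFORM BOUND

Hoeffding's lemma [7] says that a zero-mean variable $V$ confined to an interval of length $l$ satisfies $\mathbf Ee^{\lambda V}\le e^{\lambda^2l^2/8}$ for all real $\lambda$. So if $Z$ is a sum of independent such variables, with lengths $l_i$, then

$$\mathbf Ee^{\lambda|Z|}\le\mathbf Ee^{\lambda Z}+\mathbf Ee^{-\lambda Z}\le2\exp\Big(\frac{\lambda^2}{8}\sum_il_i^2\Big). \tag{7}$$

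We use Markov's inequality in the following form. If $A\ge1$, $v>0$ and $\mathbf Ee^{\lambda Z}\le Ae^{\lambda^2v/2}$ for all $\lambda>0$, then

$$\Pr\Big\{Z>\sqrt{2v\log(2A/\delta)}\Big\}<\frac\delta2 . \tag{8}$$

To see this, call the threshold $t$ and take expectations in $1\{Z>t\}<e^{\lambda(Z-t)}$ with $\lambda=t/v$.

**Theorem 2.** *Suppose $\sigma(f(x),f(x'))$ and $g(x,x')$ lie in $[0,M]$ for all $f\in\mathcal F$, $g\in\mathcal G$ and $x,x'\in X$. Let $m\ge1$, $n\ge2$, $\alpha>0$ and $N:=\mathcal N(\alpha,\mathcal G)<\infty$. Then (4) holds whenever*

$$\varepsilon\ \ge\ M^2\sqrt{\frac{2\log(4/\delta)}{m}}\;+\;8M\alpha\;+\;2M^2\sqrt{\frac{\log(4N/\delta)}{n}} . \tag{9}$$

*In particular, (4) holds if*

$$m\ge\frac{8M^4}{\varepsilon^2}\log\frac4\delta\qquad\text{and}\qquad n\ge\frac{64M^4}{\varepsilon^2}\Big(\log\mathcal N\Big(\frac{\varepsilon}{32M},\mathcal G\Big)+\log\frac4\delta\Big). \tag{10}$$

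*Proof.* Put $\mathrm{er}_{\mathbf f}(g):=\mathbf E_{P^2}(g-\hat\rho)^2$. The supremum in (4) is at most $S+T$, where

$$S:=\sup_g|\mathrm{er}_{\mathbf f}(g)-\mathrm{er}_P(g)|,\qquad T:=\sup_g|\hat{\mathrm{er}}_{\mathbf x,\mathbf f}(g)-\mathrm{er}_{\mathbf f}(g)| .$$

It is therefore enough to show that

$$\Pr\Big\{\mathbf f\colon S>M^2\sqrt{2\log(4/\delta)/m}\Big\}<\frac\delta2 \tag{11}$$

and, for each fixed $\mathbf f$,

$$\Pr\Big\{\mathbf x\colon T>8M\alpha+2M^2\sqrt{\log(4N/\delta)/n}\Big\}<\frac\delta2 . \tag{12}$$

In both parts $\lambda>0$ is arbitrary, and we use the fact that $(u-u')^2$ is $2M$-Lipschitz in each argument on $[0,M]^2$.

**Equation (11).** The Lipschitz bound gives $S\le2M\,\mathbf E_{P^2}|\hat\rho-\rho|$. At any fixed pair of inputs, $\hat\rho-\rho$ is a sum of $m$ independent zero-mean terms, each confined to an interval of length $M/m$. By Jensen's inequality and (7),

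$$\mathbf E_{\mathbf f}\,e^{\lambda S}\le\mathbf E_{P^2}\mathbf E_{\mathbf f}\,e^{2M\lambda|\hat\rho-\rho|}\le2e^{\lambda^2M^4/(2m)} .$$

Now apply (8) with $A=2$ and $v=M^4/m$.

**Equation (12).** Let $\mathbf x^+,\mathbf x^-$ be independent samples from $P^n$, and let $s$ be an independent uniform sign vector. Define

$$D_g(s):=\hat{\mathrm{er}}_{\mathbf x^s,\mathbf f}(g)-\hat{\mathrm{er}}_{\mathbf x^{-s},\mathbf f}(g).$$

The samples $\mathbf x^s,\mathbf x^{-s}$ are again independent with law $P^n$, and the subtracted term has mean $\mathrm{er}_{\mathbf f}(g)$. So Jensen's inequality gives

$$\mathbf E_{\mathbf x}\,e^{\lambda T}\le\mathbf E_{\mathbf x^\pm}\mathbf E_s\,\sup_g e^{\lambda|D_g(s)|}. \tag{13}$$

Fix $\mathbf x^\pm$, and let $\mu$ be the empirical distribution of the $4\binom n2$ pairs $(x_i^a,x_j^b)$ with $i<j$ and $a,b\in\{\pm1\}$. Choose an $\alpha$-cover $H$ of $\mathcal G$ in $L_1(\mu)$ with $|H|\le N$, truncating its members to $[0,M]$ if necessary. This cover does not depend on $s$. Each $g\in\mathcal G$ has an $h\in H$ such that, for all $s$,

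$$|D_g(s)-D_h(s)|\le2M\Big\langle\sum_{a,b}|g-h|(x_i^a,x_j^b)\Big\rangle=8M\|g-h\|_{L_1(\mu)}\le8M\alpha .$$

By Lemma 1 with $\ell=(h-\hat\rho)^2$, we have $D_h(s)=\sum_ic_is_i$ with $\sum_ic_i^2\le2M^4/n$. Hence (7), with $l_i=2|c_i|$, yields

$$\mathbf E_s\sup_g e^{\lambda|D_g(s)|}\le e^{8M\alpha\lambda}\sum_{h\in H}\mathbf E_s\,e^{\lambda|D_h(s)|}\le e^{8M\alpha\lambda}\cdot2Ne^{\lambda^2M^4/n}.$$

Substitute this in (13) and apply (8) to $T-8M\alpha$, with $A=2N$ and $v=2M^4/n$. This proves (12).

Finally, under (10) and with $\alpha=\varepsilon/(32M)$, the three terms in (9) are at most $\varepsilon/2$, $\varepsilon/4$ and $\varepsilon/4$. $\square$

**Remarks.** The term $\log(512B^2/\varepsilon^2)$ in (6) pays for the union bound over matchings, and has no counterpart in (10). Only covers for $\mu$ were used, so $N$ may be replaced in (9) by the expected $L_1(\mu)$ covering number. This gives a bound that depends on $P$, as the printed one does.

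The proof of (11) also repairs a step in [3], where a weighted sum of the errors $\rho-\hat\rho$ is bounded by a multiple of the absolute value of their unweighted sum. The weights vary from pair to pair, so the absolute value must stay inside the sum. Jensen's inequality allows it to.

### 3.3 THE PRINTED CONSTANTS

The argument in [3] uses $|2g-\hat\rho-\rho|\le2B$, which is the bound available when $M=B$. Part (a) below recovers all the printed constants in that normalisation, over an interval that includes the classifier case $B=1$. Part (b) instead keeps the printed ranges and (5) unchanged.

**Corollary 3.** *Conclusion (4) holds in each of the following cases.*

*(a) The hypothesis of Theorem 2 holds with $M=B\in[\frac14,8]$, and (5) and (6) hold with $N=\mathcal N(\varepsilon/(48B^2),\mathcal G)$.*

*(b) The ranges are the printed ones, $B\ge1$, (5) holds, and*

$$n\ge\frac{4096B^4}{\varepsilon^2}\Big(\log\mathcal N\Big(\frac{\varepsilon}{128B},\mathcal G\Big)+\log\frac4\delta\Big).$$

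*Proof.* (a) Both errors lie in $[0,B^2]$, so we may assume $\varepsilon<B^2$. Then the middle logarithm in (6) is positive, and the right side of (9) is at most

$$\varepsilon\Big(\frac14+\frac1{6B}+\frac B{\sqrt{128}}\Big).$$

The bracket is convex in $B$ and is less than $1$ at $B=\frac14$ and $B=8$.

(b) Take $M=2B$ and $\alpha=\varepsilon/(128B)$. Since $g\le B$ and $\hat\rho\le2B$, we have $|2g-\hat\rho-\rho|\le w:=2B+\rho$. Also

$$\mathbf E_{P^2}w=2B+2\,\mathbf E_Q\mathrm{Var}_P(f)\le3B.$$

Thus $S\le3B\,\mathbf E_\nu|\hat\rho-\rho|$, where $\nu$ is the distribution with density proportional to $w$ relative to $P^2$. As $\nu$ does not depend on $\mathbf f$, the proof of (11) applies with $\nu$ for $P^2$ and $3B$ for the factor $2M$. This multiplies the first term of (9) by $3/4$. The three terms are then at most $3\varepsilon/4$, $\varepsilon/8$ and $\varepsilon/8$. $\square$

**Remark.** With the printed ranges we do not recover the numerical constants $512$ and $48$, even at $B=1$. We do not claim that the constants in (b) are the best possible.

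## 4 COUNTEREXAMPLES TO THE PRINTED STATEMENT

Let $P$ be uniform on $X=[0,1]$. Let $f_0$ equal $\sqrt{B/2}$ on $[0,\frac12]$ and $-\sqrt{B/2}$ elsewhere. Then $\sigma(f_0(x),f_0(x'))=2B\chi(x,x')$, where $\chi$ indicates that $x$ and $x'$ lie in different halves. We have $\mathbf E_{P^2}\chi=\frac12$, and $\langle\chi(x_i,x_j)\rangle\to\frac12$ almost surely. All three examples have the printed ranges, and every $g$ is symmetric and vanishes on the diagonal.

**The covering number.** We adapt the familiar example of a class of small sets that can contain any sample. Let $\mathcal F=\{f_0\}$, so that $\hat\rho=\rho=2B\chi$, and fix $0<c\le\min(B,\sqrt B)$. Let $\mathcal G$ consist of the functions $g_A:=c\chi1_{A\times A}$ where, for some $k\ge1$, the set $A$ is a union of at most $k$ intervals with rational endpoints and total length at most $1/k$.

This countable class has a finite $L_1(P^2)$ cover at every radius. Indeed, members with $k>k_0$ are within $c/k_0^2$ of zero, and the others are approximated by rounding endpoints to a fine grid.

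However, every sample of size $n$ lies in some such $A$ with $k=n$. For this choice, almost surely,

$$\mathrm{er}_P(g_A)-\hat{\mathrm{er}}_{\mathbf x,\mathbf f}(g_A)\longrightarrow2B^2-\tfrac12(2B-c)^2\ge\tfrac32Bc .$$

So (4) fails for $\varepsilon=Bc$, $\delta=\frac12$ and all large $n$. Thus $L_1(P^2)$ covers are insufficient for every $B$, whatever constants and radius are used.

When $B=1$, any two members of $\mathcal G$ differ by at most $c=\varepsilon$ everywhere, so $\mathcal N(\varepsilon,\mathcal G)=1$. Radius $\varepsilon$ is therefore too large even for uniform covering numbers.

**Large $B$.** Take $\mathcal F=\{f_0\}$, $\mathcal G=\{0\}$, $B=32$, $\varepsilon=B^2$ and $\delta=\frac12$. Condition (6) reads $n\ge\frac12\log8$, so it allows $n=2$. The empirical error is then $0$ or $4B^2$, while the true error is $2B^2$. Hence (4) fails for every $m$.

**Small $B$.** Let $Q$ be uniform on $\{0,f_0\}$, and take $\mathcal G=\{\sqrt B\chi\}$, $B=1/400$, $\varepsilon=\frac12B^{3/2}$ and $\delta=\frac12$. Condition (5) reads $m\ge0.32\log8$, so it allows $m=1$. Then $\rho=B\chi$, while $\hat\rho$ is $0$ or $2B\chi$. As $n\to\infty$, the absolute difference of the errors tends to $B^{3/2}-\frac12B^2$ or $B^{3/2}-\frac32B^2$. Both limits exceed $\varepsilon$, so (4) fails for all large $n$.

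## 5 CONCLUSION

The difference between averages over pairs on two complementary samples is a linear form in the swap signs. This gives the Baxter–Bartlett theorem, with its covering number and scaling corrected, from two applications of Hoeffding's lemma. The proof needs no reduction to independent pairs, no bounded differences inequality and no imported uniform convergence theorem. The number of functions sampled from the environment remains independent of the class used to learn the CDM.

## References

[1] S. Agarwal, T. Graepel, R. Herbrich, S. Har-Peled and D. Roth. Generalization bounds for the area under the ROC curve. *Journal of Machine Learning Research*, 6:393–425, 2005.

[2] J. Baxter. The Canonical Distortion Measure for vector quantization and function approximation. In *Proceedings of the Fourteenth International Conference on Machine Learning*, 1997. arXiv:1911.06319.

[3] J. Baxter and P. Bartlett. The Canonical Distortion Measure in feature space and 1-NN classification. In *Advances in Neural Information Processing Systems 10*, pages 245–251, 1997.

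[4] G. E. P. Box and K. B. Wilson. On the experimental attainment of optimum conditions. *Journal of the Royal Statistical Society B*, 13:1–45, 1951.

[5] Q. Cao, Z.-C. Guo and Y. Ying. Generalization bounds for metric and similarity learning. *Machine Learning*, 102:115–132, 2016. arXiv:1207.5437.

[6] S. Clémençon, G. Lugosi and N. Vayatis. Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 36:844–874, 2008. arXiv:math/0603123.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[8] W. S. Lee, P. L. Bartlett and R. C. Williamson. Efficient agnostic learning of neural networks with bounded fan-in. *IEEE Transactions on Information Theory*, 42:2118–2132, 1996.

[9] A. Maurer and M. Pontil. Uniform concentration and symmetrization for weak interactions. In *Proceedings of the Conference on Learning Theory*, 2019. arXiv:1902.01911.

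[10] D. Pollard. *Convergence of Stochastic Processes*. Springer, 1984.

[11] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications*, 16:264–280, 1971.
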